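# A short proof for wavelet regression estimation under strong mixing data

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives elementary proofs of the three theorems of Guo and Liu (2019) on wavelet regression with errors-in-variables and strong mixing data. We first obtain the strong consistency from second moments along the cubes. Then, the convergence rate is derived from a covariance inequality which needs only the $L^2$ norm of the deconvolution kernel. Finally, both results are carried over to a truncated estimator. Several assumptions turn out to be unnecessary, and the rate extends to Fourier-oscillating noises.

**Keywords** Regression estimation · Errors-in-variables · Strong mixing · Covariance inequality · Wavelets

## 1 Introduction

Let $Z_l=(W_l,Y_l)$, $l\in\mathbb Z$, be a strictly stationary process in $S:=\mathbb R^d\times[-T,T]$ such that

$$Y_l=m(X_l)+\varepsilon_l,\qquad W_l=X_l+\delta_l. \tag{1}$$

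For each fixed $l$, the variables $X_l,\varepsilon_l,\delta_l$ are independent and $E\varepsilon_l=0$. The density $f_\delta$ of $\delta_l$ is known, while the density $f_X$ of $X_l$ is not. One wants to recover $m(x)$ at a given point $x$ from $Z_1,\dots,Z_n$. We write $p_0:=f_X$ and $p_1:=mf_X$. Since $m(X_0)=E(Y_0|X_0)$, we have $|p_1|\le Tp_0$ almost everywhere.

For independent data, kernel estimators in this model are studied by Fan and Truong (1993) and Meister (2009). Delaigle and Meister (2011) allow zeros of the Fourier transform $f_\delta^{ft}(t):=\int e^{it\cdot y}f_\delta(y)\,dy$, and Guo and Liu (2017a) prove the strong consistency of wavelet estimators.

Guo and Liu (2019) treat geometrically strong mixing data. Their consistency theorem rests on a Bernstein-type inequality for mixing processes. For the rate, they separate short and long lags, as is customary (cf. Masry 1993). This requires Davydov's inequality and a pointwise decay estimate for deconvolved wavelets, the latter obtained by differentiating $1/f_\delta^{ft}$. Shorter variance calculations for density deconvolution appear in Comte et al. (2008) and Butucea and Comte (2009). They use the independence of the noises across time, which model (1) does not provide.

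We prove all three theorems of Guo and Liu (2019), with the same numbering, for the same estimators and under weaker assumptions. No exponential inequality, splitting of lags or decay estimate for deconvolved wavelets is needed. Lemmas 2 and 4 below, each proved in a few lines, take their place. Apart from basic analysis, we quote only textbook properties of the Meyer and Daubechies scaling functions.

The devices behind these two lemmas are known. Lemma 2 follows Rajchman's subsequence method (Chung 2001, Sect. 5.1). Lemma 4 adapts the four-cycle argument from the theory of quasi-random graphs and graph limits (Chung et al. 1989; Lovász 2012; Janson 2013). Our contribution is the observation that they suffice for this problem.

The strong mixing coefficients of the data are

$$\alpha_Z(l):=\sup\{|P(A\cap B)-P(A)P(B)|:\ A\in\sigma(Z_k,k\le0),\ B\in\sigma(Z_k,k\ge l)\}.$$

Guo and Liu assume $\alpha_Z(l)\le\mu_0e^{-\mu_1l}$ with $\mu_0,\mu_1>0$, which implies every summability condition used below. Mixing enters only through the following classical fact.

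**Lemma 1** (Ibragimov 1962) *Let $U$ and $V$ be real Borel functions of $Z_0$ and $Z_l$ $(l\ge1)$, respectively, with $|U|,|V|\le H$. Then $|\mathrm{Cov}(U,V)|\le4H^2\alpha_Z(l)$.*

*Proof* Write $U+H=\int_{-H}^H I_{\{U>u\}}\,du$, and likewise for $V$. By Fubini's theorem,

$$\mathrm{Cov}(U,V)=\int_{-H}^H\int_{-H}^H\big[P(U>u,V>v)-P(U>u)P(V>v)\big]\,du\,dv .$$

The integrand is at most $\alpha_Z(l)$ in absolute value. □

We also note that, by stationarity, each bounded real Borel function $\psi$ satisfies

$$\mathrm{Var}\sum_{l=1}^n\psi(Z_l)\le n\Big[E\psi^2(Z_0)+2\sum_{l\ge1}|\mathrm{Cov}(\psi(Z_0),\psi(Z_l))|\Big]. \tag{2}$$

The notation $A\lesssim B$ means $A\le CB$ with a constant independent of the sample size $n$ and the resolution level $j$, and $A\sim B$ means $A\lesssim B\lesssim A$.

Section 2 defines the estimators and proves their strong consistency. The convergence rate is given in Sect. 3, and Sect. 4 deals with the truncated estimator.

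## 2 Strong consistency

We start with a strong law in which the function may change with the sample size.

**Lemma 2** *Assume $\sum_l\alpha_Z(l)<\infty$. Let $\psi_j$ $(j\ge1)$ be real Borel functions on $S$ with $|\psi_j|\le b_j$, where $b_j>0$. If $j_n\lesssim\ln n$ and $b_{j_n}\lesssim n^{1/4}$, then*

$$\frac1n\sum_{l=1}^n\big[\psi_{j_n}(Z_l)-E\psi_{j_n}(Z_0)\big]\to0\quad a.s.$$

*Proof* Put $U_{j,n}:=b_j^{-1}\sum_{l=1}^n[\psi_j(Z_l)-E\psi_j(Z_0)]$. Lemma 1 and (2) give $EU_{j,n}^2\lesssim n$. Hence

$$V^2:=\sum_{j,r\ge1}j^{-2}r^{-21/5}\,U_{j,r^3}^2$$

has finite expectation, so $V<\infty$ a.s. For $r^3\le n<(r+1)^3$, the sum $U_{j,n}$ differs from $U_{j,r^3}$ by at most $6r^2$ terms, each bounded by $2$. Therefore,

$$|U_{j,n}|\le Vjr^{21/10}+12r^2\le(V+12)\,j\,n^{7/10}$$

for all $j$ and $n$. It follows that $n^{-1}b_{j_n}|U_{j_n,n}|\lesssim(V+12)\,n^{-1/20}\ln n\to0$. □

Next, we recall the estimators. For a one-dimensional orthonormal scaling function $\tilde\varphi$, let $\varphi(y):=\prod_{q=1}^d\tilde\varphi(y_q)$ and $\varphi_{j,k}(y):=2^{jd/2}\varphi(2^jy-k)$, where $j\ge1$ and $k\in\mathbb Z^d$. Two cases are considered.

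**(a) Non-oscillating noise.** Here $f_\delta^{ft}$ has no zeros. One takes the Meyer function $\tilde\varphi$, whose Fourier transform is smooth and supported in $[-4\pi/3,4\pi/3]$. Set $\Lambda_j:=\mathbb Z^d$ and $\xi:=1$.

**(b) Fourier-oscillating noise.** Here $\operatorname{supp}f_X\subset\Omega:=[a,b]^d$, $x\in\Omega$ and

$$|f_\delta^{ft}(t)|\gtrsim\prod_{q=1}^d|\sin(\pi t_q/\lambda_q)|^{v_q}(1+|t_q|)^{-\alpha_q} \tag{3}$$

with $\lambda_q>0$, $\alpha_q\ge0$ and integers $v_q\ge0$. One takes the Daubechies function $\tilde\varphi$ supported in $[0,2N-1]$, with $N$ so large that $(1+|t|)^{\alpha_q}\tilde\varphi^{ft}(t)\in L^1\cap L^2$ for each $q$. Let $\Lambda_j:=\{k:\operatorname{supp}\varphi_{j,k}\cap\Omega\ne\emptyset\}$. For $k\in\Lambda_j$, the support of $\varphi_{j,k}$ lies in $[\tilde a,\tilde b]^d$, where $\tilde a:=a-2N+1$ and $\tilde b:=b+2N-1$.

With $J_q:=\lceil(\tilde b-\tilde a)\lambda_q/(2\pi)\rceil$ and $\zeta_q:=e^{2\pi it_q/\lambda_q}$, set

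$$\xi(t):=\prod_{q=1}^d\Big[(\zeta_q-1)^{v_q}\sum_{r=0}^{J_q}\eta_{q,r}\zeta_q^r\Big],$$

where the $\eta_{q,r}$ are the Taylor coefficients of $(\zeta-1)^{-v_q}$ at $0$. The $q$th bracket is a polynomial equal to $1$ plus terms of degree greater than $J_q$. Thus

$$\xi(t)=1+\sum_\tau c_\tau e^{it\cdot\tau}, \tag{4}$$

where the sum is finite, the $c_\tau$ are real, and every $\tau$ has a coordinate greater than $\tilde b-\tilde a$.

In both cases, define

$$g_{j,k}(w):=\frac1{(2\pi)^d}\int e^{it\cdot w}\,\frac{\xi(t)\,\overline{\varphi_{j,k}^{ft}(t)}}{f_\delta^{ft}(t)}\,dt,\qquad G_j(w):=\sum_{k\in\Lambda_j}\varphi_{j,k}(x)\,g_{j,k}(w). \tag{5}$$

With a level $j=j_n$, the estimators of Guo and Liu (2019) are

$$\hat p_{\kappa,n}(x):=\frac1n\sum_{l=1}^nY_l^\kappa G_j(W_l)\quad(\kappa=0,1),\qquad\hat m_n(x):=\frac{\hat p_{1,n}(x)}{\hat p_{0,n}(x)}. \tag{6}$$

Here $Y_l^0:=1$, and $\hat m_n(x)$ may be given any value when the denominator vanishes.

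Let $K_j(x,y):=\sum_{k\in\mathbb Z^d}\varphi_{j,k}(x)\varphi_{j,k}(y)$ and $P_jf(x):=\int K_j(x,y)f(y)\,dy$. Both scaling functions are bounded and decrease faster than any power. Since $1+|u-u'|\le(1+|u-k|)(1+|u'-k|)$, it follows that for every $M>0$,

$$\sum_k|\varphi_{j,k}(x)|\lesssim2^{jd/2},\qquad|K_j(x,y)|\lesssim2^{jd}(1+2^j|y-x|)^{-M}. \tag{7}$$

We shall also use the standard reproduction formula

$$P_j\Pi=\Pi. \tag{8}$$

It holds for all polynomials $\Pi$ in the Meyer case, and for those of degree less than $N$ in the Daubechies case (Härdle et al. 1998, Chaps. 7 and 8).

**Lemma 3** *Let $A_j(t):=|\xi(t)\varphi^{ft}(2^{-j}t)/f_\delta^{ft}(t)|$. Then $G_j$ is real and continuous, $\|G_j\|_\infty\lesssim\|A_j\|_1$, $\|G_j\|_2\lesssim\|A_j\|_2$ and*

$$E\hat p_{\kappa,n}(x)=\sum_{k\in\Lambda_j}\varphi_{j,k}(x)\int p_\kappa\varphi_{j,k}. \tag{9}$$

*The same holds, with the same constants, when $\Lambda_j$ is replaced by any of its subsets.*

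*Proof* Because $|\varphi_{j,k}^{ft}(t)|=2^{-jd/2}|\varphi^{ft}(2^{-j}t)|$, (5) and (7) show that $G_j$ is the Fourier transform of a function bounded by a constant times $A_j$. That function is conjugated when $t$ changes sign, so $G_j$ is real. The continuity and the two norm bounds follow, the second by Plancherel's theorem.

By (1), $E(Y_0^\kappa e^{it\cdot W_0})=p_\kappa^{ft}(t)f_\delta^{ft}(t)$. Fubini's theorem, (4) and Fourier inversion then give

$$E[Y_0^\kappa g_{j,k}(W_0)]=\int p_\kappa(y)\Big[\varphi_{j,k}(y)+\sum_\tau c_\tau\varphi_{j,k}(y+\tau)\Big]dy .$$

The sum over $\tau$ is empty in case (a). In case (b), it vanishes for $y\in\Omega$ and $k\in\Lambda_j$, since $y+\tau\notin[\tilde a,\tilde b]^d$. This proves (9). □

In both cases, $\varphi_{j,k}(x)=0$ for $k\notin\Lambda_j$, so that

$$E\hat p_{\kappa,n}(x)=P_jp_\kappa(x). \tag{10}$$

In case (b), the identity $|\zeta_q-1|=2|\sin(\pi t_q/\lambda_q)|$ and (3) imply $|\xi(t)/f_\delta^{ft}(t)|\lesssim\prod_q(1+|t_q|)^{\alpha_q}$ a.e. With $|\alpha|:=\alpha_1+\dots+\alpha_d$, the substitution $t=2^ju$ then yields

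$$\|A_j\|_1\lesssim2^{j(|\alpha|+d)},\qquad\|A_j\|_2^2\lesssim2^{j(2|\alpha|+d)}. \tag{11}$$

To describe the admissible levels, put

$$B_j:=\begin{cases}2^{jd}\big/\min\{|f_\delta^{ft}(t)|:\max_q|t_q|\le4\pi2^j/3\}&\text{in case (a)},\\[2pt] 2^{j(|\alpha|+d)}&\text{in case (b)}.\end{cases}$$

Then $\|A_j\|_1\lesssim B_j$ and $B_j\ge2^{jd}$ in both cases.

**Theorem 1** *Consider model (1) with $\sum_l\alpha_Z(l)<\infty$, in case (a) or (b). Let $j_n\to\infty$ and $B_{j_n}\lesssim n^{1/4}$. If $x$ is a Lebesgue point of $f_X$ and $mf_X$ with $f_X(x)\neq0$, then $\hat m_n(x)\to m(x)$ almost surely.*

*Proof* It is enough to show $\hat p_{\kappa,n}(x)\to p_\kappa(x)$ a.s. for $\kappa=0,1$. By Lemma 3, the functions $\psi_j(w,y):=y^\kappa G_j(w)$ satisfy $|\psi_j|\lesssim B_j$. Moreover, $B_j\ge2^{jd}$ forces $j_n\lesssim\ln n$. Hence Lemma 2 and (10) give

$$\hat p_{\kappa,n}(x)-P_{j_n}p_\kappa(x)\to0\quad a.s.$$

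The convergence $P_jp_\kappa(x)\to p_\kappa(x)$ is classical (Kelly et al. 1994), and we include a proof. The function

$$\omega(u):=u^{-d}\int_{|y-x|\le u}|p_\kappa(y)-p_\kappa(x)|\,dy$$

tends to $0$ as $u\to0$, since $x$ is a Lebesgue point. It is then bounded on $(0,\infty)$, since $p_\kappa\in L^1$. Use (8) with $\Pi=1$, (7) with $M=d+1$, and $(1+r)^{-d-1}=(d+1)\int_r^\infty(1+u)^{-d-2}du$. By Fubini's theorem and dominated convergence,

$$|P_jp_\kappa(x)-p_\kappa(x)|\lesssim\int_0^\infty\frac{u^d\,\omega(2^{-j}u)}{(1+u)^{d+2}}\,du\to0. \qquad\square$$

*Remark 1* Admissible levels always exist: for large $n$, take the largest $j$ with $B_j\le n^{1/4}$. The levels of Guo and Liu (2019) are admissible too. In case (b), they take $B_{j_n}\sim n^{1/4}$. In case (a), they take $j_n=\lfloor\log_2(3/(4\pi h_n))\rfloor$, where $h_n\to0$ and $h_n^d\min_{[-1/h_n,1/h_n]^d}|f_\delta^{ft}|\ge n^{-1/4}$. Then $4\pi2^{j_n}/3\le1/h_n$, and so $B_{j_n}\le n^{1/4}$.

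*Remark 2* Their assumption $f_X\in L^2$ in case (b) is not needed. They leave the constants in $\xi$ implicit, and we have written out those which invert the finite difference, following the idea of Delaigle and Meister (2011). The values matter only for (9). Any other real constants which make the empirical wavelet coefficients unbiased are therefore covered as well.

## 3 Convergence rate

In this section, the noise in case (a) is assumed to satisfy

$$|f_\delta^{ft}(t)|\gtrsim\prod_{q=1}^d(1+|t_q|)^{-\alpha_q}\qquad(\alpha_q\ge0). \tag{12}$$

Then (11) holds in both cases. As in Guo and Liu (2019, (25)), we suppose that $(Z_0,Z_l)$ has a density for each $l\ge1$, and that

$$h_l(u,z):=f_{(Z_0,Z_l)}(u,z)-f_{Z_0}(u)f_{Z_0}(z)\quad\text{satisfies}\quad|h_l(u,z)|\le H \tag{13}$$

for all $u,z\in S$ and $l\ge1$.

The next lemma is the key step. It bounds the covariance at every lag by the $L^2$ norm with respect to Lebesgue measure, which is the quantity that Plancherel's theorem supplies.

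**Lemma 4** *Under (13), each bounded real Borel function $\psi\in L^2(S)$ satisfies*

$$|\mathrm{Cov}(\psi(Z_0),\psi(Z_l))|\le[8H^2\alpha_Z(l)]^{1/4}\,\|\psi\|_2^2\qquad(l\ge1).$$

*Proof* One may assume $\|\psi\|_2=1$. Write $h:=h_l$ and $R(z,z'):=\int h(u,z)h(u,z')\,du$. The covariance equals $\iint h(u,z)\psi(u)\psi(z)\,du\,dz$. Applying the Cauchy–Schwarz inequality twice, one bounds its square by

$$\int\Big[\int h(u,z)\psi(z)\,dz\Big]^2du=\iint R(z,z')\psi(z)\psi(z')\,dz\,dz'\le\Big(\iint R^2\Big)^{1/2}.$$

Expanding $R^2$ gives

$$\iint R^2=\iint h(u',z')\Big[\iint h(u,z)\,h(u,z')\,h(u',z)\,du\,dz\Big]du'\,dz'.$$

The bracket is the covariance of $h(Z_0,z')$ and $h(u',Z_l)$. By Lemma 1, its absolute value is at most $4H^2\alpha_Z(l)$. Since $\iint|h|\le2$, one obtains $\iint R^2\le8H^2\alpha_Z(l)$, as required.

Fubini's theorem applies throughout, because with $|h|$ and $|\psi|$ in place of $h$ and $\psi$, the last fourfold integral is at most $H^2(\iint|h|)^2\le4H^2$. □

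Fix a non-integer $s>0$, constants $r,C_0,C_1,C_2>0$, and the cube $Q:=x+(-r,r)^d$. A function $f$ is locally Hölder of order $s$ at $x$ if $f\in C^{\lfloor s\rfloor}(Q)$ and

$$|\partial^\beta f(y)-\partial^\beta f(y')|\le C_0|y-y'|^{s-\lfloor s\rfloor}\qquad(y,y'\in Q,\ |\beta|=\lfloor s\rfloor).$$

Define

$$\mathcal P_{x,s}:=\{(m,f_X):\ f_X,\ mf_X\text{ are locally Hölder of order }s\text{ at }x,\ \ \|f_X\|_\infty\le C_1,\ \ f_X(x)\ge C_2\}.$$

This set contains the class used by Guo and Liu. In case (b), the restriction $\operatorname{supp}f_X\subset\Omega$ is understood. In suprema over $\mathcal P_{x,s}$, the noise density, $T$, $H$ and the bound on the mixing coefficients are kept fixed.

**Theorem 2** *Consider model (1) with (13) and $\sum_l\alpha_Z(l)^{1/4}<\infty$. Assume either case (a) with (12), or case (b) with $N>s$. If $2^j\sim n^{1/(2s+2|\alpha|+d)}$, then*

$$\lim_{c\to\infty}\ \limsup_{n\to\infty}\ \sup_{(m,f_X)\in\mathcal P_{x,s}}P\Big[|\hat m_n(x)-m(x)|^2\ge c\,n^{-\frac{2s}{2s+2|\alpha|+d}}\Big]=0 .$$

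*Proof* Put $\rho_n:=n^{-2s/(2s+2|\alpha|+d)}$. All constants below are uniform over $\mathcal P_{x,s}$.

For the variance, let $\psi(w,y):=y^\kappa G_j(w)$. Clearly, $\|\psi\|_2^2\lesssim\|G_j\|_2^2$. Also $E\psi^2(Z_0)\lesssim\|G_j\|_2^2$, because $W_0$ has density $f_X*f_\delta\le C_1$. Hence (2), Lemmas 3 and 4, and (11) give

$$\mathrm{Var}\,\hat p_{\kappa,n}(x)\lesssim\frac{\|G_j\|_2^2}{n}\Big[1+\sum_{l\ge1}\alpha_Z(l)^{1/4}\Big]\lesssim\frac{2^{j(2|\alpha|+d)}}n\lesssim\rho_n. \tag{14}$$

For the bias, let $\Pi$ be the Taylor polynomial of $p_\kappa$ at $x$ of degree $\lfloor s\rfloor$. Taylor's formula shows that for $y\in Q$,

$$|p_\kappa(y)-\Pi(y)|\lesssim|y-x|^s. \tag{15}$$

Since $\|p_\kappa\|_\infty\le T^\kappa C_1$, it follows that $\sup_Q|\Pi|\lesssim1$. All norms on the polynomials of degree at most $\lfloor s\rfloor$ are equivalent, so the coefficients of $\Pi$ are uniformly bounded. Thus (15) also holds a.e. outside $Q$, where $|y-x|\ge r$. Now (10), (8) and (7) with $M=s+d+1$ yield

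$$|E\hat p_{\kappa,n}(x)-p_\kappa(x)|=|P_j(p_\kappa-\Pi)(x)|\lesssim\int\frac{2^{jd}|y-x|^s\,dy}{(1+2^j|y-x|)^{s+d+1}}\lesssim2^{-js}\lesssim\rho_n^{1/2}. \tag{16}$$

By (14) and (16), the total error $\Delta_n:=\sum_{\kappa=0}^1|\hat p_{\kappa,n}(x)-p_\kappa(x)|$ satisfies $E\Delta_n^2\lesssim\rho_n$. The continuity of $p_0$ and $p_1$ at $x$ gives $|m(x)|\le T$. On the event $\{\Delta_n\le C_2/2\}$, one has $\hat p_{0,n}(x)\ge C_2/2$ and

$$|\hat m_n(x)-m(x)|=\frac{\big|[\hat p_{1,n}(x)-p_1(x)]-m(x)[\hat p_{0,n}(x)-p_0(x)]\big|}{\hat p_{0,n}(x)}\le\frac{2(1+T)}{C_2}\Delta_n .$$

Markov's inequality, used for this event and for its complement, shows that

$$P\big[|\hat m_n(x)-m(x)|^2\ge c\rho_n\big]\lesssim c^{-1}+\rho_n .$$

Letting $n\to\infty$ and then $c\to\infty$ finishes the proof. □

*Remark 3* Theorem 2 of Guo and Liu (2019) is case (a) under three further assumptions: geometric mixing, $\alpha_q>2$, and upper bounds on $f_\delta^{ft}$ and its derivatives. Case (b) supplies a rate for Fourier-oscillating noises, a question raised in their Remark 3. For such rates with independent data, see Delaigle and Meister (2011) and Guo and Liu (2017b).

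*Remark 4* Interpolation, a familiar tool for mixing inequalities (Bradley and Bryc 1985), improves the exponent in Lemma 4. On complex functions, the operator with kernel $h_l$ has norm at most $H$ from $L^1$ to $L^\infty$. By Lemma 1, it has norm at most $16\alpha_Z(l)$ from $L^\infty$ to $L^1$. The Riesz–Thorin theorem bounds its norm on $L^2$ by $4[H\alpha_Z(l)]^{1/2}$. Hence $\sum_l\alpha_Z(l)^{1/2}<\infty$ is enough for Theorem 2.

## 4 Practical estimation

In case (a), the sum in (5) has infinitely many terms. Let $\hat p^F_{\kappa,n}$ and $\hat m_n^F$ be defined by (5) and (6) with the finite set

$$\Lambda_j:=\{k\in\mathbb Z^d:\ \max_q|k_q|\le L_j\},\qquad\text{where } L_j\ge2^j(|x|+1)\text{ for large }j .$$

Guo and Liu (2019) take $L_j=\lceil(2^{dj/2}+2^{(1+d/4)j})2^{\theta j/2}\rceil$, with $\theta=1$ for the consistency and $\theta=s$ for the rate. Both choices qualify for every $x$.

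**Theorem 3** *In case (a), Theorems 1 and 2 remain true with $\hat m_n^F$ in place of $\hat m_n$.*

*Proof* Lemma 3 holds for every index set, so the stochastic terms are bounded exactly as before. Only (10) changes. For large $j$, each omitted index satisfies $|2^jx-k|>2^j$. Moreover, $|\int p_\kappa\varphi_{j,k}|\le T^\kappa2^{jd/2}\|\varphi\|_\infty$. By (9) and the rapid decrease of $\varphi$,

$$|E\hat p^F_{\kappa,n}(x)-P_jp_\kappa(x)|\lesssim2^{jd}\sum_{k:\,|2^jx-k|>2^j}|\varphi(2^jx-k)|\lesssim2^{-jM}$$

for every $M>0$, uniformly in $(m,f_X)$. This extra bias tends to zero, which suffices for Theorem 1. With $M=s$, it is absorbed in (16), which suffices for Theorem 2. □

In particular, the condition $|y|^2f_X(y)\in L^2(\mathbb R^d)$ in Theorem 3 of Guo and Liu (2019) can be dropped.
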